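# A Short Proof of the Convergence of Quantum Natural Stochastic Pairwise Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum natural stochastic pairwise coordinate descent (2-QNSCD) trains a parameterized quantum circuit using single-shot estimates of the gradient and of a quantum information metric. Sohail, Heidari, and Pradhan proved that its expected loss converges exponentially up to a residual error. Their proof computes the mean of the metric estimator and then applies the operator Jensen and Kiefer inequalities. We prove the same theorem, with the same learning rate and constants, without any of these three steps. They are replaced by a bound on the row sums of a $2\times2$ matrix. The proof is self-contained and needs only the ordinary Polyak–Łojasiewicz inequality, averaged over the iterates.

## I. Introduction

Quantum natural gradient descent [2] trains a parameterized quantum circuit (PQC) by multiplying the gradient by the inverse of a metric on quantum states. Estimating that metric is expensive when each training state can be used only once. Sohail, Heidari, and Pradhan [1] addressed this with 2-QNSCD, which consumes six samples per iteration and updates two randomly chosen parameters. Their main guarantee [1, Theorem 3] is exponential convergence in expectation to a neighborhood of the optimal loss.

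Their proof has to bound the expected inverse of a random matrix from below, and it does so in three stages:

- (i) An analysis of sequential measurements shows that the estimator is unbiased for the ensemble-based quantum Fisher information metric (E-QFIM).
- (ii) The operator Jensen inequality moves the average over measurement outcomes inside the inverse.
- (iii) Kiefer's inequality [3] does the same for the average over coordinate pairs, which reassembles the full metric.

In this note, we show that all three stages can be omitted. The eigenvalues of the regularized $2\times2$ estimate lie in an interval $[\gamma-\frac12,\gamma+\frac12]$. If the regularization makes the left endpoint positive, then the right endpoint is less than $2\gamma$. This upper bound already gives the constant claimed in [1]. The rest is a standard descent argument, whose origins are discussed in Supplementary Note 1.

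We first summarize the results, then state them formally, and prove them in Supplementary Notes 2–4. We write $[c]:=\{1,\dots,c\}$, $\mathbf e_k$ for the $k$th unit vector, and $\|\cdot\|$ for the Euclidean or spectral norm. The relation $\mathbf A\succeq\mathbf B$ means that $\mathbf A-\mathbf B$ is positive semidefinite, and $|\mathbf A|:=(\mathbf A^\dagger\mathbf A)^{1/2}$. For a vector $\mathbf x$, we put $\mathbf x_{[i,j]}:=(x_i,x_j)^{\mathsf T}$.

## II. Results

**Overview of the results.** Let $\mathcal L$ be the loss of a PQC with $c>2$ parameters. Let $\beta>0$ be the regularization constant, and let $\mathbf M$ be the positive definite $2\times2$ matrix that 2-QNSCD inverts in one iteration.

• **The metric estimator.** It satisfies $\mathbb E[\mathbf M^{-1}]\succeq\mathbb I/(2\beta)$, whatever the metric is (Lemma 1).

• **The gradient estimator.** It is the parameter-shift rule with a random sign, and is therefore unbiased (Lemma 2).

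• **Convergence of 2-QNSCD.** These two facts give [1, Theorem 3] with its original constants, under a weaker hypothesis (Theorem 1).

We now recall the setting of [1].

**PQC architecture.** The circuit is $U(\boldsymbol\theta)=V_LU_L\cdots V_1U_1$. Each $V_a$ is a fixed $d$-qubit unitary, and each $U_a$ is a tensor product of $d$ Pauli rotations. We number the $c=dL$ angles layer by layer. The angle $\theta_k$ occurs in exactly one gate, $e^{-\mathrm i\theta_k\Sigma_k/2}$, where $\Sigma_k$ is a single-qubit Pauli operator.

**Quantum Learning Model.** Labeled samples $(|\phi_x\rangle,y)$ are drawn independently from a distribution $Q_{XY}$ on a finite set. A POVM $\{\Lambda_{\hat y}\}$ applied after the circuit predicts the label, at a cost $\ell(y,\hat y)\ge0$. The expected loss is
$$
\mathcal L(\boldsymbol\theta):=\sum_{x,y,\hat y}Q_{XY}(x,y)\,\ell(y,\hat y)\,\langle\phi_x|U(\boldsymbol\theta)^\dagger\Lambda_{\hat y}U(\boldsymbol\theta)|\phi_x\rangle .
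$$
Its minimum value is denoted by $\mathcal L^\star$.

**Ensemble Quantum Fisher Information Metric.** The E-QFIM $\mathcal F^{\mathcal E}(\boldsymbol\theta)$ is defined as half the Hessian, at $\boldsymbol\delta=0$, of the squared ensemble distance
$$
2-2\Big|\sum_xQ_X(x)\langle\phi_x|U(\boldsymbol\theta)^\dagger U(\boldsymbol\theta+\boldsymbol\delta)|\phi_x\rangle\Big| .
$$
This function is nonnegative and vanishes at $\boldsymbol\delta=0$, so $\mathcal F^{\mathcal E}(\boldsymbol\theta)\succeq0$. We use no other property of the metric.

**Estimation of E-QFIM.** Fix $\boldsymbol\theta$ and a pair $i<j$. Four fresh samples produce measurement outcomes $(u_1,w_1)$, $(u_2,w_2)$, $v_1$, and $v_2$, all with entries $\pm1$ (see Methods). These four outcomes are independent. The first two have the same distribution, as do the last two. The regularized estimate, written $\tilde{\mathbf Z}_{[i,j]}-(2\beta/c)\mathbb I_2$ in [1], is
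$$
\mathbf M:=\gamma\mathbb I+\begin{pmatrix}\dfrac{1-u_1u_2}{4(c-1)}&z\\[2mm] z&\dfrac{1-v_1v_2}{4(c-1)}\end{pmatrix},\tag{1}
$$
where
$$
\gamma:=\Big(1-\frac2c\Big)\beta,\qquad z:=\frac{u_1w_1+u_2w_2}{8}-\frac{(u_1+u_2)(v_1+v_2)}{16}.
$$
The algorithm requires $\beta$ to be chosen so that $\mathbf M$ is positive definite with probability one in every iteration [1, Remark 2]. We call such a $\beta$ *admissible*.

**Lemma 1** (Inverse of the Metric Estimator). *The matrix $\mathbf M$ is positive definite for all choices of the six signs if and only if $\gamma>\frac12$, that is, $\beta>\frac{c}{2(c-2)}$. Whenever $\mathbf M$ is positive definite with probability one,*
$$
\mathbb E[\mathbf M^{-1}]\succeq\frac1{2\beta}\,\mathbb I .
$$

The proof is in Supplementary Note 2. For $c=9,16,30,36,48$, the threshold rounds up to $0.643$, $0.572$, $0.536$, $0.5295$, $0.5218$. These are the values found numerically in [1, Supplementary Note 14].

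**Estimation of the Gradient.** Two further samples produce a vector $\mathbf g=(g_i,g_j)^{\mathsf T}$ (see Methods). Given $\boldsymbol\theta$ and the pair, $\mathbf g$ is independent of $\mathbf M$.

**Lemma 2** (Unbiased Gradient). *For every $\boldsymbol\theta$ and every pair, $\mathbb E[\mathbf g]=\nabla\mathcal L(\boldsymbol\theta)_{[i,j]}$.*

This fact is known [1, 4]. We include a proof in Supplementary Note 3.

**Quantum Natural Stochastic Pairwise Coordinate Descent.** Iteration $t$ draws a pair $i<j$ uniformly and obtains $\mathbf M$ and $\mathbf g$ at $\boldsymbol\theta^{(t)}$. With learning rate $\eta$, it sets
$$
\boldsymbol\theta^{(t+1)}_{[i,j]}=\boldsymbol\theta^{(t)}_{[i,j]}-\frac{\eta}{c-1}\,\mathbf M^{-1}\mathbf g\tag{2}
$$
and leaves the other coordinates unchanged. In Methods we check that (2) is the update rule of [1].

**Convergence Analysis of 2-QNSCD.** The two assumptions of [1] are as follows.

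*Assumption 1* (Pairwise smoothness). There is $\mathsf L_2>0$ such that, for all $\boldsymbol\theta$ and all $\boldsymbol\delta$ with at most two nonzero entries,
$$
\mathcal L(\boldsymbol\theta+\boldsymbol\delta)\le\mathcal L(\boldsymbol\theta)+\nabla\mathcal L(\boldsymbol\theta)^{\mathsf T}\boldsymbol\delta+\frac{\mathsf L_2}{2}\|\boldsymbol\delta\|^2 .
$$

*Assumption 2* (Regularized quadratic geometric information inequality). There is $\bar\mu>0$ such that, for all $\boldsymbol\theta$,
$$
\frac12\nabla\mathcal L(\boldsymbol\theta)^{\mathsf T}\Big(\frac{\mathcal F^{\mathcal E}(\boldsymbol\theta)}{c-1}+2\beta\mathbb I\Big)^{-1}\nabla\mathcal L(\boldsymbol\theta)\ge\bar\mu\,\big(\mathcal L(\boldsymbol\theta)-\mathcal L^\star\big).
$$

Fix the initial point $\boldsymbol\theta^{(0)}$ and put $r_t:=\mathbb E[\mathcal L(\boldsymbol\theta^{(t)})-\mathcal L^\star]$. As in [1], the noise is measured by a constant $\alpha^2$ such that, at every iterate,
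$$
\max_{i<j}\ \mathbb E\big[\|\mathbf M^{-1}\|^2\big]\,\mathbb E\big[\|\mathbf g\|^2\big]\le\alpha^2 .\tag{3}
$$
The expectations in (3) are conditional on the iterate and the pair. A finite $\alpha$ exists because $\mathbf M$ and $\mathbf g$ range over fixed finite sets.

**Theorem 1** (Convergence of 2-QNSCD). *Let $c>2$, let $\beta$ be admissible, and let $\eta=\beta/\mathsf L_2$. Under Assumptions 1 and 2:*

1. *For every $t\ge0$,*
$$
r_t\le\Big(1-\frac{4\bar\mu\beta}{c^2\mathsf L_2}\Big)^{t}r_0+\frac{\alpha^2\beta}{4\bar\mu}.\tag{4}
$$
2. *Consequently, $\limsup_{t\to\infty}r_t\le\alpha^2\beta/(4\bar\mu)$.*

*Moreover, for a given $t$, inequality (4) remains true if Assumption 2 is replaced by the weaker condition*
$$
\mathbb E\big[\|\nabla\mathcal L(\boldsymbol\theta^{(s)})\|^2\big]\ge4\bar\mu\beta\,r_s\qquad(0\le s\le t).\tag{5}
$$

Parts 1 and 2 are [1, Theorem 3]. Condition (5) is the Polyak–Łojasiewicz (PL) inequality, averaged over the iterates. The proof is in Supplementary Note 4.

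*Sample Complexity.* Write $\sigma:=4\bar\mu\beta/(c^2\mathsf L_2)$ and $\Delta:=\alpha^2\beta/(4\bar\mu)$, and suppose $r_0>\epsilon>\Delta$. By (4), we have $r_t\le\epsilon$ once $t\ge\sigma^{-1}\ln\frac{r_0}{\epsilon-\Delta}$. Each iteration uses six samples, which gives the bound $O\big(c^2\ln\frac{r_0}{\epsilon-\Delta}\big)$ of [1, Theorem 4].

## III. Discussion

The proof does not compute the mean of the metric estimator. It therefore needs neither the covariance formula for the E-QFIM, nor the sequential measurement identity, nor the unbiasedness results [1, Theorems 1–2 and Lemmas 1–3]. It applies to any positive definite preconditioner that is independent of $\mathbf g$ and has $\mathbb E[\mathbf M^{-1}]\succeq\mathbb I/(2\beta)$, including the constant matrix $\beta\mathbb I$. Thus (4) does not by itself explain the advantage over stochastic gradient descent observed in the experiments of [1].

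There is also a reason to prefer (5) to Assumption 2. Ding et al. [5, Remark 2] observed that a PQC loss is periodic, so it has a maximum at which its gradient vanishes. Applied at that point, Assumption 2 forces $\mathcal L$ to be constant. If the assumption is imposed on all of $\mathbb R^c$, then (4) holds for the trivial reason that $r_t=0$.

Our proof makes no use of this observation. It covers the case in which Assumption 2 holds only at the iterates, which is all that the argument of [1] uses. It also covers nonperiodic losses with an independent unbiased gradient estimator satisfying (3). The following example shows that Theorem 1 has content under (5).

**Example.** Apply $c\ge4$ gates $R_Y(\theta_k)$ to the one-qubit state $|0\rangle$ with label $0$. Measure in the computational basis and use the 0–1 loss. With $\varphi:=\sum_k\theta_k$, we have $\mathcal L=\sin^2(\varphi/2)$, $\mathsf L_2=1$, and $\|\nabla\mathcal L\|^2=c\,\mathcal L(1-\mathcal L)$.

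Take $\beta=3$. Then $\|\mathbf M^{-1}\|\le1$ by (A.1) below, so we may take $\alpha^2=2$, and each iteration changes $\varphi$ by at most $6/(c-1)$. Starting from $\varphi=\pi/2$, the loss stays below $3/4$ for $t\le(c-1)/12$. In this range (5) holds with $4\bar\mu\beta=c/4$, and
$$
r_t\le\frac12\Big(1-\frac1{4c}\Big)^t+\frac{72}{c}.
$$
For $t=\lfloor(c-1)/12\rfloor$ and large $c$, this is strictly less than $r_0=\frac12$.

## IV. Methods

This section specifies the circuits and the update rule of [1]. Let $a_k$ be the layer containing $\theta_k$, so that $a_i\le a_j$ for $i<j$.

**Estimation of the E-QFIM.** For $m=1,2$, take two fresh samples.

- On the first, run layers $1,\dots,a_j-1$ and measure $\Sigma_j$ to obtain $v_m$.
- On the second, run layers $1,\dots,a_i-1$ and measure $\Sigma_i$ to obtain $u_m$. Then run layers $a_i,\dots,a_j-1$ and measure $\Sigma_j$ to obtain $w_m$.

**Estimation of the Gradient.** For $k\in\{i,j\}$, take a fresh sample $(|\phi_x\rangle,y)$ and an ancilla in the state $|+\rangle$. Run the PQC with the gate
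$$
e^{\mathrm i\pi\Sigma_k/4}\otimes|0\rangle\langle0|+e^{-\mathrm i\pi\Sigma_k/4}\otimes|1\rangle\langle1|\tag{6}
$$
inserted just before layer $a_k$. Measure the output with $\{\Lambda_{\hat y}\}$ and the ancilla in the computational basis. From the outcomes $\hat y$ and $b\in\{0,1\}$, form $g_k:=(-1)^{1+b}\ell(y,\hat y)$.

**2-QNSCD Update Rule.** In [1], the step is
$$
-\eta\,|\bar{\mathbf Z}|^{-1}\,\frac c2\,(g_i\mathbf e_i+g_j\mathbf e_j),\qquad\bar{\mathbf Z}=\frac{c(c-1)}2\Big(\mathbf M\oplus\big(-\tfrac{2\beta}{c}\mathbb I_{c-2}\big)\Big),
$$
where the first block acts on coordinates $i$ and $j$. The vector being multiplied is supported on that block, and $|\mathbf M|=\mathbf M$ for admissible $\beta$. This gives (2).

---

# Supplementary Material

## 1. Background and Related Work

The algorithm, its estimators, and the bound (4) are due to Sohail, Heidari, and Pradhan [1]. Apart from the degenerate argument described in the Discussion, theirs is the only proof of (4) that we know. It is given in their Supplementary Note 13 and draws on their Notes 5–12. They remark that Assumption 2 approaches the PL inequality for large systems. We use the fact that it implies the PL inequality for every $c$.

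Combining a descent estimate with the PL inequality goes back to Polyak [6]. The recursion in Note 4 follows the treatment of random coordinate descent and stochastic gradient descent by Karimi, Nutini, and Schmidt [7, Theorems 3 and 4]. The same recursion concludes the proof in [1]. For PQCs, such analyses appear in Sweke et al. [8] and, under a local PL condition, in Ding et al. [5].

Controlling a random preconditioner through its eigenvalues is standard for stochastic quasi-Newton methods [9, Theorem 3.2], [10, Lemma 2.1]. Naved et al. [11, Theorem 5.1] use this approach to prove approximate stationarity for a different regularized quantum natural gradient method. Note 3 is the parameter-shift rule [12, 13] applied to the circuit of Heidari et al. [4].

Our contribution is Lemma 1, together with the observation that it replaces the analysis of the metric in [1] with no loss in the constants. The proofs below do not invoke any of the cited results.

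## 2. Proof of Lemma 1

Consider the first row of $\mathbf M-\gamma\mathbb I$ in (1).

- If $u_1=u_2$, the diagonal entry is $0$ and $|z|\le\frac12$.
- If $u_1\ne u_2$, the diagonal entry is $\frac1{2(c-1)}\le\frac14$. The second term of $z$ vanishes, so $|z|\le\frac14$.

The same holds for the second row, with $v$ in place of $u$. Both absolute row sums are thus at most $\frac12$, so the eigenvalues of this symmetric matrix lie in $[-\frac12,\frac12]$:
$$
\big(\gamma-\tfrac12\big)\mathbb I\preceq\mathbf M\preceq\big(\gamma+\tfrac12\big)\mathbb I.\tag{A.1}
$$
If $\gamma>\frac12$, then $0\prec\mathbf M\preceq2\gamma\mathbb I\preceq2\beta\mathbb I$. Hence $\mathbf M^{-1}\succeq\mathbb I/(2\beta)$ for every outcome.

It remains to treat the degenerate case $\gamma\le\frac12$. When the outcomes repeat, meaning $(u_1,w_1)=(u_2,w_2)=(u,w)$ and $v_1=v_2=v$, we have
$$
\mathbf M=\begin{pmatrix}\gamma&u(w-v)/4\\u(w-v)/4&\gamma\end{pmatrix}.\tag{A.2}
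$$
For $w\ne v$ this matrix has the eigenvalue $\gamma-\frac12\le0$, which completes the proof of the first assertion.

Suppose that $\mathbf M$ is nevertheless positive definite with probability one. By independence, any possible value $(u,w)$ and any possible value $v$ repeat together with positive probability, so they must satisfy $w=v$. Thus $w_1=w_2=v_1=v_2$ almost surely. By (A.2), $\mathbf M=\gamma\mathbb I$ on the event $u_1=u_2$. This event has probability $p^2+(1-p)^2\ge\frac12$, where $p:=\mathbb P\{u_1=1\}$. Since $\mathbf M^{-1}\succ0$ almost surely, $\mathbb E[\mathbf M^{-1}]\succeq\mathbb I/(2\gamma)\succeq\mathbb I/(2\beta)$. ∎

## 3. Proof of Lemma 2

The ancilla in (6) acts only as a control, so $b$ is a fair coin independent of the sample. The inserted gate shifts $\theta_k$ by $+\pi/2$ if $b=1$ and by $-\pi/2$ if $b=0$.

Since $e^{-\mathrm is\Sigma_k/2}=\cos(s/2)\,\mathbb I-\mathrm i\sin(s/2)\,\Sigma_k$, we can write $\mathcal L(\boldsymbol\theta+s\mathbf e_k)=A+B\cos s+C\sin s$ with $A,B,C$ independent of $s$. Therefore
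$$
\mathbb E[g_k]=\tfrac12\mathcal L\big(\boldsymbol\theta+\tfrac\pi2\mathbf e_k\big)-\tfrac12\mathcal L\big(\boldsymbol\theta-\tfrac\pi2\mathbf e_k\big)=C=\partial_k\mathcal L(\boldsymbol\theta).\qquad∎
$$

## 4. Proof of Theorem 1

Because $\mathcal F^{\mathcal E}\succeq0$, the left side of Assumption 2 is at most $\|\nabla\mathcal L\|^2/(4\beta)$. Assumption 2 therefore implies (5), and it suffices to work under (5). Put
$$
K:=c(c-1)\mathsf L_2,\qquad\kappa:=\frac{4\bar\mu\beta}{K},\qquad\Delta:=\frac{\alpha^2\beta}{4\bar\mu}.
$$

*One iteration.* Condition on $\boldsymbol\theta^{(s)}=\boldsymbol\theta$ and on the pair, and let $\mathbf h:=\nabla\mathcal L(\boldsymbol\theta)_{[i,j]}$. Substituting (2) into Assumption 1 gives
$$
\begin{aligned}
\mathbb E[\mathcal L(\boldsymbol\theta^{(s+1)})]-\mathcal L(\boldsymbol\theta)
&\overset{a}{\le}-\frac{\beta}{(c-1)\mathsf L_2}\,\mathbf h^{\mathsf T}\mathbb E[\mathbf M^{-1}]\,\mathbf h+\frac{\alpha^2\beta^2}{2(c-1)^2\mathsf L_2}\\
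&\overset{b}{\le}-\frac{\|\mathbf h\|^2}{2(c-1)\mathsf L_2}+\frac{\alpha^2\beta^2}{K}.
\end{aligned}
$$
Here $(a)$ uses the independence of $\mathbf M$ and $\mathbf g$, Lemma 2, and (3). Step $(b)$ uses Lemma 1 and $2(c-1)\ge c$.

Each coordinate belongs to the random pair with probability $2/c$, so $\|\mathbf h\|^2$ averages to $\frac2c\|\nabla\mathcal L(\boldsymbol\theta)\|^2$. Taking full expectations and applying (5), we obtain for $s<t$
$$
r_{s+1}\le r_s-\frac{\mathbb E\big[\|\nabla\mathcal L(\boldsymbol\theta^{(s)})\|^2\big]-\alpha^2\beta^2}{K}\le(1-\kappa)\,r_s+\kappa\Delta.\tag{A.3}
$$

*Iterating.* We first check the sign of $1-\kappa$. Assumption 1 with $\boldsymbol\delta=-(\partial_k\mathcal L/\mathsf L_2)\,\mathbf e_k$ gives $(\partial_k\mathcal L)^2\le2\mathsf L_2(\mathcal L-\mathcal L^\star)$. Summing over $k$ and comparing with (5) yields
$$
4\bar\mu\beta\,r_s\le2c\,\mathsf L_2\,r_s\le Kr_s\qquad(0\le s\le t).
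$$
So either $r_0=\dots=r_t=0$, in which case (4) is immediate, or $\kappa\le1$. In the latter case, (A.3) gives
$$
r_t-\Delta\le(1-\kappa)^t(r_0-\Delta)\le\Big(1-\frac{4\bar\mu\beta}{c^2\mathsf L_2}\Big)^tr_0,
$$
because $\Delta\ge0$ and $K\le c^2\mathsf L_2$. This is (4).

Under Assumption 2 the argument applies to every $t$. Either all $r_t$ vanish or $0<\kappa\le1$, and part 2 follows in both cases by letting $t\to\infty$. ∎
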